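# A Short Proof and a Correction of the Limit Theorem for the Extreme Eigenvectors of the Generalized Spiked Covariance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pu, Zhang, Hu and Bai stated a central limit theorem for the projection of a spiked sample eigenvector on its population eigenspace. Their model allows a general bulk, repeated and divergent spikes, and an infinite fourth moment. We give a short proof of the limit theorem in this generality. It rests on one approximate Stein identity, obtained by deleting one observation, and quotes only first-order results of random matrix theory. The printed statement is false in general, and we prove its corrected form. The two agree for a simple spike with no fourth-cumulant term.

**Keywords:** spiked model; sample eigenvector; Stein's method; random matrix theory

## 1. Introduction

Principal component analysis estimates population eigenvectors by sample eigenvectors. When the dimension is comparable to the sample size, the angle between them need not vanish, and inference requires both its limit and its fluctuation.

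The usual setting is the spiked model of Johnstone [10]. Let $X=(\mathbf x_1,\dots,\mathbf x_n)=(x_{ij})$ be a $p\times n$ random matrix and $T$ a deterministic real $p\times p$ matrix. The sample covariance matrix
$$B=n^{-1}TXX^\top T^\top$$
has eigenvalues $l_1\ge\dots\ge l_p$ and orthonormal eigenvectors $f_1,\dots,f_p$. Finitely many eigenvalues of $\Sigma=TT^\top$, the spikes, are separated from the others.

For the spiked eigenvalues, Paul [12] and Bai and Yao [3] obtained limit laws by reducing the problem to a fixed-size matrix of quadratic forms. We use the same reduction. Without a block structure, the vectors in these forms depend on the matrix between them, and this is the main difficulty. Jiang and Bai [9] treat it by moment comparison. Zhang, Zheng, Pan and Zhong [20] prove a central limit theorem (CLT) for the forms under a finite fourth moment.

For the eigenvectors, Bao, Ding, Wang and Wang [4, 5] treat an identity bulk with all moments finite, using isotropic local laws and recursive cumulant expansions. Yin and Zhou [19] treat spectral projectors for a general bulk under a finite fourth moment. Pu, Zhang, Hu and Bai [13, Theorem 2.2] state a CLT for individual eigenvectors under a weaker tail condition. Their argument invokes a partial generalized four moment theorem, a CLT for sesquilinear forms, local-law estimates and the CLT for linear spectral statistics.

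This paper makes two contributions.

- **A short proof.** We use none of those tools and no martingale CLT. Deleting one column gives an approximate Stein identity. The test function $\tanh$ then gives tightness, and the test function $e^{it\,\cdot}$ gives the Gaussian limit.
- **A corrected statement.** The theorem in [13] cannot be proved as printed, as Section 3 shows. Under its hypotheses we determine all limit laws of its statistic. For a bounded simple spike and a finite fourth moment, the correct variance is already in [19], and for an identity bulk in [4].

Proving normality from such an identity goes back to Stein and Tikhomirov [18]. Lytova and Pastur [11] and Shcherbina [14] used the characteristic-function version for linear eigenvalue statistics, the latter with column deletion. The stability argument at the end of the proof of Lemma 4.4 is due to Haagerup and Thorbjørnsen [8].

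To state the model, write the singular value decomposition
$$T=(V_1,V_2)\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix}(U_1,U_2)^\top,\qquad \Gamma=U_2D_2^2U_2^\top .$$
Thus $\Gamma U_1=0$. The $M\times M$ matrix $D_1^2$ contains the positive spikes $d_1^2,\dots,d_K^2$, with fixed multiplicities $m_1,\dots,m_K$. Let $U_{1k}$ and $V_{1k}$ consist of the columns belonging to $d_k^2$. Let $\mathcal J_k=\{j_k+1,\dots,j_k+m_k\}$ be its ranks in the decreasing spectrum of $\Sigma$. Put $\mu(\tau)=Ex_{11}^4\mathbf 1(|x_{11}|<\tau)$. The hypotheses are those of [13].

**Assumption 1.** The $x_{ij}$ are i.i.d. and real, with mean $0$ and variance $1$, and $\tau^4P(|x_{11}|>\tau)\to0$ as $\tau\to\infty$.

**Assumption 2.** The norm $\|\Gamma\|$ is bounded, and the empirical spectral distribution $H_n$ of $\Gamma$ converges weakly to $H$.

**Assumption 3.** For every $k$ there is a finite limit
$$\kappa_{x,k}=\lim_n\,(\mu(\sqrt n)-3)\sum_{t=1}^p(U_{1k}U_{1k}^\top)_{tt}^2 .$$

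**Assumption 4.** $c_n=p/n\to c\in(0,\infty)$.

**Assumption 5.** The spikes stay at a positive distance from the non-spiked eigenvalues, and $|d_k^2/d_j^2-1|>d$ for $j\ne k$ and a constant $d>0$. Also $\psi'(d_k^2)>0$, where
$$\psi(a)=a\Big(1+c\int\frac{t}{a-t}\,dH(t)\Big).$$

**Remark 1.1.** Two conventions implicit in [13] are explicit here. The spikes are left out of $H_n$, since otherwise the centering is undefined. Non-spiked eigenvalues may not approach a spike, since otherwise their eigenvectors would mix with it.

**Remark 1.2.** The spike under study is fixed or tends to infinity. In the second case we divide $T$ by $d_k$. This changes neither the eigenvectors nor the centering $\nu_n$ below, and it turns $H$ into $\delta_0$. We may therefore take $\alpha=d_k^2$ constant. The other spikes may vary arbitrarily with $n$, because the only part of Assumption 5 we use for them is the ratio condition.

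Section 2 states the results, Section 3 gives examples, Section 4 contains the proofs and Section 5 concludes.

Throughout, $\top$ is the transpose without conjugation, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $h[z,z']=(h(z)-h(z'))/(z-z')$, with $h[z,z]=h'(z)$.

## 2. Main results

For $z\in\mathbb C^+$, the equation
$$z=-\frac1{\underline m}+c\int\frac{t}{1+t\underline m}\,dH(t)\tag{2.1}$$
has a unique solution $\underline m(z)\in\mathbb C^+$. It is the Stieltjes transform of a probability measure $\underline F$ [16]. Define $\underline m_n,\underline F_n,\psi_n$ in the same way from $(c_n,H_n)$. Fix $k$ and put
$$\psi_k=\psi(\alpha),\qquad\psi_{nk}=\psi_n(\alpha),\qquad g(\lambda)=\frac1{\lambda-\psi_k},\qquad \underline m_j=\int g^j\,d\underline F\quad(j=1,\dots,4).$$
The constants of [13] are
$$\rho_k=\underline m_1+\psi_k\underline m_2,\qquad \sigma_k=\underline m_2+2\psi_k\underline m_3+\psi_k^2\underline m_4,$$
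$$\nu=\frac1{1+\alpha\rho_k},\qquad \nu_n=\frac1{1+\alpha\{\underline m_n(\psi_{nk})+\psi_{nk}\underline m_n'(\psi_{nk})\}} .$$
Let $\xi_{i1k}=V_{1k}^\top f_i$. Theorem 2.2 of [13], centered as in its Remark 2.3, asserts that for each $i\in\mathcal J_k$ the limit law of $\sqrt n(\|\xi_{i1k}\|^2-\nu_n)$ is
$$N\Big(0,\ \alpha^2\nu^4\Big(\frac{2\sigma_k}{m_k}+\frac{\kappa_{x,k}\,\rho_k^2}{m_k^2}\Big)\Big).\tag{2.2}$$

For the corrected statement, put
$$\beta=1+\psi_k\underline m_3/\underline m_2,\qquad \varphi(\lambda)=\lambda g(\lambda)^2-2\beta g(\lambda),\qquad \tilde\rho_k=\rho_k-2\beta\underline m_1 .$$
For symmetric $M\times M$ matrices $S,S'$, put
$$\kappa_n(S,S')=(\mu(n^{1/4})-3)\sum_{t=1}^p(U_1SU_1^\top)_{tt}(U_1S'U_1^\top)_{tt}.$$
These bilinear forms are uniformly bounded, by Hölder's inequality, Assumption 3 and $\mu(n^{1/4})\le\mu(\sqrt n)$. We identify $m_k\times m_k$ matrices with $M\times M$ matrices supported on the $k$th diagonal block.

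If $\kappa_n\to\kappa$ on that block, let $\mathcal W(h)$, $h\in\operatorname{span}(g,g^2)$, be centered, jointly Gaussian, real symmetric $m_k\times m_k$ matrices with
$$E\big[\operatorname{tr}(S\mathcal W(h_1))\operatorname{tr}(S'\mathcal W(h_2))\big]=2\operatorname{tr}(SS')\int h_1h_2\,d\underline F+\kappa(S,S')\int h_1\,d\underline F\int h_2\,d\underline F.\tag{2.3}$$
Their existence follows from Lemma 4.2.

**Theorem 2.1.** *Suppose that Assumptions 1–5 hold.*

*(a) If $\kappa_n(I_{m_k},I_{m_k})\to\tilde\kappa_k$, then*
$$\sqrt n\Big(\frac1{m_k}\sum_{i\in\mathcal J_k}\|\xi_{i1k}\|^2-\nu_n\Big)\xrightarrow{D}N\Big(0,\ \alpha^2\nu^4\Big(\frac{2\sigma_k}{m_k}+\frac{\tilde\kappa_k\,\tilde\rho_k^2}{m_k^2}\Big)\Big).$$

*(b) If $\kappa_n\to\kappa$ on the $k$th block, then*
$$\Big(\sqrt n\big(\|\xi_{i1k}\|^2-\nu_n\big)\Big)_{i\in\mathcal J_k}\xrightarrow{D}\Big(-\alpha\nu^2\,w_s^\top\mathcal W(\varphi)w_s\Big)_{s=1}^{m_k},$$
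*where $w_1,\dots,w_{m_k}$ are orthonormal eigenvectors of $\mathcal W(g)$, in increasing order of eigenvalue.*

*Both parts also hold along subsequences.*

**Remark 2.2.** Since $\kappa_n$ is bounded, the theorem describes every subsequential limit under Assumptions 1–5 alone. If $Ex_{11}^4<\infty$ or $\kappa_{x,k}=0$, then $\tilde\kappa_k$ exists and equals $\kappa_{x,k}$. In particular, (2.2) is correct when $m_k=1$ and $\kappa_{x,k}=0$. For a divergent spike, rescaling gives $\underline F=\delta_0$ and $\varphi(0)=0$, so both our limit and (2.2) are zero.

**Remark 2.3.** There are three corrections to (2.2).

1. The term $-2\beta g$ comes from the fluctuation of $l_i$. The proof in [13] bounds this contribution by $O_P(n^{-1/2})$ and then drops it.
2. For $m_k>1$ the Gaussian law belongs to the average over $\mathcal J_k$.
3. The fourth moment must be truncated at $n^{1/4}$ rather than $\sqrt n$.

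The first-order statement of [13] is unaffected.

**Corollary 2.4.** *Under Assumptions 1–5, $\|\xi_{i1k}\|^2\xrightarrow{P}\nu$ for $i\in\mathcal J_k$.*

## 3. Examples

Each correction is needed. Take $p=n$, one spike $\alpha=3$, and all other population eigenvalues equal to $1$. Then $\psi_k=9/2$ and $\underline m(z)=(\sqrt{1-4/z}-1)/2$, so
$$(\underline m_1,\underline m_2,\underline m_3,\underline m_4)=\Big(-\frac13,\ \frac4{27},\ -\frac8{81},\ \frac{208}{2187}\Big).$$
Hence $\nu=1/2$, $\sigma_k=32/27$, $\rho_k=1/3$, $\beta=-2$ and $\tilde\rho_k=-1$.

*Case I.* Let $T=\operatorname{diag}(\sqrt3,1,\dots,1)$ and $\kappa_4=Ex_{11}^4-3<\infty$. Theorem 2.1 gives the variance $4/3+9\kappa_4/16$, whereas (2.2) gives $4/3+\kappa_4/16$. For random signs these are $5/24$ and $29/24$. As an independent check, formula (1.14) of [4], with its parameters $d_i=2$ and $y=1$, also gives $4/3+9\kappa_4/16$.

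*Case II.* Let $T=\operatorname{diag}(\sqrt3,\sqrt3,1,\dots,1)$, with Gaussian entries. Here
$$\int(\varphi-2g)g\,d\underline F=0,\qquad\int(\varphi-2g)^2\,d\underline F=16/27,$$
so $\mathcal W(\varphi)-2\mathcal W(g)$ is independent of $\mathcal W(g)$. The eigenvalues of $\mathcal W(g)$ are $\sqrt{4/27}\,(G\mp\chi)$, where $G$ is standard normal and $\chi$ is an independent chi variable with two degrees of freedom. The limit for $f_1$ is therefore the independent sum $N(0,1)+\chi/\sqrt3$. It is not Gaussian and has mean $\sqrt{\pi/6}$, whereas (2.2) gives $N(0,2/3)$.

*Case III.* Let $P(|x_{11}|>\tau)\sim\tau^{-4}(\log\tau)^{-1/2}$, so that $\mu(\tau)\sim8\sqrt{\log\tau}$. Let $U_1$ be a unit vector with $\lfloor\sqrt{\log n}\rfloor$ equal nonzero coordinates. Then $\kappa_{x,k}=4\sqrt2$, but $\tilde\kappa_k=4$.

## 4. Proofs of the main results

Let $B_0=n^{-1}X^\top\Gamma X$. Besides uniqueness in (2.1) and the resulting weak convergence $\underline F_n\to\underline F$, we quote two first-order facts.

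**(F1) Exact separation** [17, 1, 2]. Let $J\subset(0,\infty)$ be a compact interval that stays at a positive distance from the spectrum of $\Gamma$, with $\psi'>0$ on $J$. For large $n$, the interval $\psi(J)\subset(0,\infty)$ avoids the supports of $\underline F$ and $\underline F_n$, and
$$\underline m(\psi(a))=\underline m_n(\psi_n(a))=-1/a\qquad(a\in J).$$
If $Ex_{11}^4<\infty$, then with probability tending to one $B_0$ has no eigenvalue in $\psi(J)$, and has as many above $\psi(J)$ as $\Gamma$ has above $J$.

**(F2) The norm** [15]. If the i.i.d. entries of a $p\times n$ matrix have mean zero, variance $s^2$ and the tail in Assumption 1, then its norm divided by $\sqrt n$ tends to $s(1+\sqrt c)$ in probability.

We also use the following elementary tools. If $\mathbf x=(x_t)$ has i.i.d. standardized coordinates, then for a complex matrix $P$, a complex vector $v$ and $q\ge2$,
$$E[(\mathbf x^\top P\mathbf x-\operatorname{tr}P)\,\mathbf x\mathbf x^\top]=P+P^\top+(Ex_1^4-3)\operatorname{diag}P,\qquad E|v^\top\mathbf x|^q\le C_q\|v\|^qE|x_1|^q.\tag{4.1}$$
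The first is a direct expansion, and the second is the Marcinkiewicz–Zygmund inequality. The Efron–Stein inequality [6, 7] says that a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_jE|Z-Z_j|^2$ whenever $Z_j$ does not depend on the $j$th variable.

It suffices to argue along subsequences, so we assume that $\kappa_n\to\kappa$ on all symmetric $M\times M$ matrices.

### 4.1. Truncation

Let $x^{[\tau]}$ be $x\mathbf 1(|x|<\tau)$, centered and scaled to variance one. Integrating the tail shows that the mean removed is $o(\tau^{-3})$, the scaling factor is $1+o(\tau^{-2})$, and
$$E(x_{11}-x_{11}^{[\tau]})^2=o(\tau^{-2}),\qquad E(x_{11}^{[\tau]})^4=\mu(\tau)+o(1)=O(\log\tau),\qquad E(x_{11}^{[\tau]})^6=o(\tau^2).\tag{4.2}$$

**Lemma 4.1.** *Let $N_0$ be the number of eigenvalues of $\Gamma$ above $\alpha$. For some $\delta\in(0,1)$, with probability tending to one, $B_0$ has no eigenvalue in $[\psi_k-3\delta,\psi_k+3\delta]$ and exactly $N_0$ above it.*

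*Proof.* Choose $J$ around $\alpha$ as in (F1), and $\delta$ with $[\psi_k-4\delta,\psi_k+4\delta]\subset\psi(J)$. For fixed $\tau$, (F1) applies to $X^{[\tau]}$. Apply (F2) to $X$ and to $X-X^{[\tau]}$. If $\tau$ is large, replacing $X^{[\tau]}$ by $X$ changes $B_0$ by less than $\delta$ in norm, with probability tending to one. Weyl's inequality completes the proof. ∎

Let $\mathcal D=\{z:|z-\psi_k|<\delta\}$. On this disc $\underline m_n\to\underline m$ uniformly, with all derivatives. Define
$$R(z)=(B_0-z)^{-1},\qquad W=n^{-1}XRX^\top,\qquad Q=U_1^\top WU_1,\qquad \Omega_n=\sqrt n\,(Q-\underline m_nI).$$
Let $\mathcal E_n$ be the event that $B_0$ has no eigenvalue within $2\delta$ of $\psi_k$.

With probability tending to one, all $|x_{ij}|<\sqrt n$. Hence $n^{-1/2}\|X-X^{[\sqrt n]}\|=o_P(n^{-1})$. By Lemma 4.1 and the resolvent identity, replacing $X$ by $X^{[\sqrt n]}$ preserves $P(\mathcal E_n)\to1$ and changes $\Omega_n$ by $o_P(1)$ uniformly on $\mathcal D$.

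### 4.2. Proof of Theorem 2.1

The theorem follows by linear algebra from the next lemma.

**Lemma 4.2.** *In the topology of locally uniform convergence on $\mathcal D$, $\mathbf 1_{\mathcal E_n}\Omega_n$ converges in distribution to a centered Gaussian holomorphic function $\Omega$. It satisfies $\Omega(\bar z)=\overline{\Omega(z)}$ and, for symmetric $S,S'$,*
$$E\big[\operatorname{tr}(S\Omega(z))\operatorname{tr}(S'\Omega(z'))\big]=2\,\underline m[z,z']\operatorname{tr}(SS')+\underline m(z)\underline m(z')\,\kappa(S,S').\tag{4.3}$$

Until Lemma 4.2 is proved, we replace $X$ by $X^{[\sqrt n]}$. With $L=\log n$, we then have $x_{ij}^2\le Cn$ and $Ex_{ij}^4\le CL$.

The point $z$ ranges over $\overline{\mathcal D}\setminus\mathbb R$. We write $u\lesssim v$ if $|u|\le C|\operatorname{Im}z|^{-C}v$, with $C$ nonrandom and independent of $n$ and $z$. When several points occur, the smallest $|\operatorname{Im}z|$ is meant.

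Put $A=I-\Gamma W$ and $P=A\Gamma=P^\top$. A subscript $j$ on a matrix means that the column $\mathbf x_j$ has been deleted. Let $r_j$ be the $(j,j)$ entry of $R$. Block inversion of $B_0-z$ at the index $j$ gives
$$\frac1{r_j}=\frac{\mathbf x_j^\top P_j\mathbf x_j}{n}-z,\qquad XRe_j=r_jA_j^\top\mathbf x_j,\qquad W-W_j=\frac{r_j}{n}A_j^\top\mathbf x_j\mathbf x_j^\top A_j.\tag{4.4}$$
The middle identity implies
$$W=\frac1n\sum_jr_j\,\mathbf x_j\mathbf x_j^\top A_j.\tag{4.5}$$

Write $\mathbf x=\mathbf x_1$, $r=r_1$, $a=A_1U_1$ and $y=a^\top\mathbf x$. Let $E_1$ denote expectation over the first column. The matrix $a$ is independent of $\mathbf x$, and $\Gamma U_1=0$ gives the exact relation
$$U_1^\top a=I.\tag{4.6}$$

The singular value decomposition of $\Gamma^{1/2}X$ shows that $|r_j|$, $\|P_j\|$ and $n^{-1/2}\|\Gamma X_jR_j\|$ are $\lesssim1$. Therefore $\|a\|^2\lesssim1+n^{-1}\sum_{j>1}\|U_1^\top\mathbf x_j\|^2$. Expanding the cube and using (4.1) gives
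$$E\|a\|^6\lesssim1.$$

We need two moment estimates.

**Lemma 4.3.** *Let $P$ be deterministic and complex symmetric, with $\|P\|\le1$, and let $\|v\|=1$. Then $\epsilon=(\mathbf x^\top P\mathbf x-\operatorname{tr}P)/n$ satisfies*
$$E|\epsilon|^2+\|E\,\epsilon\,\mathbf x\mathbf x^\top\|+E|\epsilon\,v^\top\mathbf x|^2\le CL/n.$$

*Proof.* The first two terms are bounded by (4.1). Since $|E\,\epsilon\,v^\top\mathbf x|^2\le E|\epsilon|^2$, it remains to bound the variance of $\epsilon\,v^\top\mathbf x$.

Let a superscript $(t)$ mean that the coordinate $x_t$ is set to zero. Put $\delta_t=n(\epsilon-\epsilon^{(t)})=P_{tt}x_t^2+2x_t(P\mathbf x^{(t)})_t$. Then
$$\epsilon\,v^\top\mathbf x-\epsilon^{(t)}v^\top\mathbf x^{(t)}=v_tx_t\epsilon^{(t)}+n^{-1}\delta_t\,v^\top\mathbf x^{(t)}+n^{-1}\delta_tv_tx_t .$$
By independence and (4.1), both $E|\delta_t|^2$ and $E|\delta_tv^\top\mathbf x^{(t)}|^2$ are at most $CL$. As $x_t^2\le Cn$, the displayed difference has second moment at most $CL(|v_t|^2/n+n^{-2})$. Sum over $t$ and apply Efron–Stein. ∎

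**Lemma 4.4.** *We have*
$$E\big\|E_1[r\,\mathbf x\mathbf x^\top]-\underline m_nI\big\|^2\lesssim\frac{L^2}{n^2},\qquad E\|(r-\underline m_n)y\|^2\lesssim\frac Ln,\qquad \max_tE\|e_t^\top(a-U_1)\|^2\lesssim\frac Ln.$$

*Proof.* We may take $\operatorname{Im}z>0$. Then $\operatorname{Im}\operatorname{tr}P_j\le0$.

*Variances.* By (4.4), $\operatorname{tr}P_j-\operatorname{tr}P=r_j\,\mathbf x_j^\top P_j^2\mathbf x_j/n$. Replace this quadratic form, and the one in $1/r_j$, by the corresponding traces. The result does not depend on $\mathbf x_j$, and by Lemma 4.3 the error has second moment $\lesssim L/n$. Likewise,
$$e_t^\top(A_j-A)U_1=n^{-1}r_j(e_t^\top P_j\mathbf x_j)\,\mathbf x_j^\top A_jU_1$$
has second moment $\lesssim L/n^2$. The same bounds hold when the first column is absent. With $\epsilon_0=(\operatorname{tr}P_1-E\operatorname{tr}P_1)/n$, Efron–Stein therefore gives
$$E|\epsilon_0|^2\lesssim L/n^2,\qquad E\|e_t^\top(a-Ea)\|^2\lesssim L/n.\tag{4.7}$$

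*Expansion of $r$.* Put $b=(n^{-1}E\operatorname{tr}P_1-z)^{-1}$. Since $\operatorname{Im}(1/b)\le-\operatorname{Im}z$, we have $b\in\mathbb C^+$, and $|b|$, $|1/b|$, $\|(I+b\Gamma)^{-1}\|$ are $\lesssim1$. Let
$$\theta=1/r-1/b=\epsilon_0+(\mathbf x^\top P_1\mathbf x-\operatorname{tr}P_1)/n .$$
Then $r-b=-br\theta=-b^2\theta+b^2r\theta^2$. Put $\Delta=E_1[(r-b)\mathbf x\mathbf x^\top]$. Lemma 4.3, Cauchy–Schwarz and $|\epsilon_0|\lesssim1$ give
$$\|\Delta\|\lesssim L/n+|\epsilon_0|,\qquad E_1\|(r-b)y\|^2\lesssim(L/n+|\epsilon_0|)\|a\|^2 .$$
This proves the first two claims with $b$ in place of $\underline m_n$.

*Means.* By (4.4) and (4.5), $EA_1=I-E[(\Gamma-P_1/n)(bI+\Delta)A_1]$. Equivalently,
$$EA_1=(I+b\Gamma)^{-1}\big(I+E[\Delta'A_1]\big),\qquad \Delta'=n^{-1}P_1(bI+\Delta)-\Gamma\Delta,$$
where $E\|\Delta'\|^2\lesssim L^2/n^2$. Multiplying on the right by $U_1$ gives $\|Ea-U_1\|\lesssim L/n$. With (4.7), this proves the third claim. Multiplying instead by $\Gamma$ and taking traces gives
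$$|\tilde z-z|\lesssim L/n,\qquad\text{where }\ \tilde z=-1/b+n^{-1}\operatorname{tr}[(I+b\Gamma)^{-1}\Gamma].$$
If $|\tilde z-z|\le\operatorname{Im}z/2$, uniqueness in (2.1) gives $b=\underline m_n(\tilde z)$. Otherwise use $|b-\underline m_n(z)|\le2/\operatorname{Im}z$. In both cases
$$|b-\underline m_n(z)|\le4|\tilde z-z|/(\operatorname{Im}z)^2\lesssim L/n,$$
so $b$ may be replaced by $\underline m_n$. ∎

*Proof of Lemma 4.2.* Let $z$ run over a finite subset of $\overline{\mathcal D}\setminus\mathbb R$ that is closed under conjugation. Take complex symmetric matrices $S_z$ with $S_{\bar z}=\overline{S_z}$, and put
$$Z=\sum_z\operatorname{tr}(S_z\Omega_n(z)).$$
This variable is real. Every real linear combination of real and imaginary parts of entries of $\Omega_n$ at nonreal points has this form. Let $Z_1$ be the same expression with $W_1$ in place of $W$.

Let $f$ be bounded, with two bounded derivatives. Constants may depend on these bounds, on the number of points and on $\max\|S_z\|$.

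*Step 1: the Stein identity.* Write $r_z,a_z,y_z$ for the values at $z$, and put $y_0=U_1^\top\mathbf x$. Define
$$\eta=\sum_z\big(r_zy_z^\top S_zy_0-\underline m_n(z)\operatorname{tr}S_z\big),\qquad \zeta=\sum_zr_zy_z^\top S_zy_z .$$
Identities (4.4) and (4.5), with the exchangeability of the columns, give
$$Z=Z_1+\zeta/\sqrt n,\qquad E[Zf(Z)]=\sqrt n\,E[\eta f(Z)].$$
By (4.6) and Lemma 4.4, $\sqrt n\,E|E_1\eta|\lesssim L/\sqrt n$. Up to this error, $E[Zf(Z)]$ is therefore the expectation of
$$F=\sqrt n\,\eta\,\{f(Z_1+\zeta/\sqrt n)-f(Z_1)\}.$$

We expand $F$ at a more strongly truncated column. Let $\tilde{\mathbf x}$ be the standardized truncation of the original first column at level $n^{1/4}$. Regard $\eta$ and $\zeta$ as quadratic polynomials in
$$\omega=\big(y_0,(y_z,r_zy_z)_z\big),$$
taking real parts so that they are real for every argument. Obtain $\tilde\omega$ from $\omega$ by replacing $\mathbf x$ by $\tilde{\mathbf x}$ and $r_z$ by $\underline m_n(z)$. Write $\tilde\eta,\tilde\zeta$ for the values at $\tilde\omega$, and put $D=\|\omega-\tilde\omega\|$ and $N=1+\|\tilde\omega\|$.

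Below, $\varepsilon_n$ denotes a sequence tending to zero that does not depend on the points $z$. By (4.1), (4.2) and Lemma 4.4,
$$\sqrt n\,ED^2+EN^6/\sqrt n\lesssim\varepsilon_n.\tag{4.8}$$

For fixed $Z_1$ and every argument $\omega$, we have $|F|\lesssim\sqrt n(1+\|\omega\|)^2$ and $\|\nabla F\|\lesssim(1+\|\omega\|)^3$. Use the first bound if $D>N$ and the second if $D\le N$. This gives $|F(\omega)-F(\tilde\omega)|\lesssim\sqrt nD^2+DN^3$. Taylor's formula for $f$ and the inequality $DN^3\le\sqrt nD^2+N^6/\sqrt n$ now yield
$$|F(\omega)-\tilde\eta\tilde\zeta f'(Z_1)|\lesssim\sqrt nD^2+N^6/\sqrt n.\tag{4.9}$$

Given the other columns, $\tilde\zeta$ is a quadratic form in $\tilde{\mathbf x}$, and $\tilde\eta$ is a centered one. By (4.1) and (4.6),
$$E_1[\tilde\eta\tilde\zeta]=\sum_{z,z'}\underline m_n(z)\underline m_n(z')\Big\{2\operatorname{tr}(S_zS_{z'}a_{z'}^\top a_z)+(E\tilde x_1^4-3)\sum_t(a_zS_zU_1^\top)_{tt}(a_{z'}S_{z'}a_{z'}^\top)_{tt}\Big\}.$$
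In the sum over $t$, replace the three factors $a$ by $U_1$, one at a time. By Cauchy–Schwarz, each replacement costs at most
$$C\Big(\sum_t\|e_t^\top U_1\|^2\,\|e_t^\top(a-U_1)\|^2\Big)^{1/2}\big(1+\|a_z\|_F+\|a_{z'}\|_F\big)^2 .$$
By Lemma 4.4 this has expectation $\lesssim\sqrt{L/n}$, which absorbs the factor $E\tilde x_1^4=O(L)$. Together with (4.2), (4.8) and (4.9), this proves
$$E[Zf(Z)]-\sum_{z,z'}\underline m_n(z)\underline m_n(z')\,E\Big[\big\{2\operatorname{tr}(S_zS_{z'}a_{z'}^\top a_z)+\kappa_n(S_z,S_{z'})\big\}f'(Z_1)\Big]\lesssim\varepsilon_n.\tag{4.10}$$

*Step 2: tightness.* Take $f=\tanh$, and let $Z$ be the real or imaginary part of an entry of $\Omega_n(z)$. Since $|Z|\le1+Z\tanh Z$, (4.10) gives
$$E\|\Omega_n(z)\|\le C|\operatorname{Im}z|^{-q}\tag{4.11}$$
for a fixed integer $q$.

The polynomial $h(z)=(\delta^2-(z-\psi_k)^2)^q$ has no zero in $\mathcal D$, and $|h(z)|=(2\delta|\operatorname{Im}z|)^q$ on $\partial\mathcal D$. On $\mathcal E_n$, apply Cauchy's formula to $h\Omega_n$. For every compact $\mathcal K\subset\mathcal D$ we get
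$$E\Big[\mathbf 1_{\mathcal E_n}\sup_{\mathcal K}\|\Omega_n\|\Big]\le C_{\mathcal K}\oint_{\partial\mathcal D}|h(z)|\,E\|\Omega_n(z)\|\,|dz|\le C'_{\mathcal K}.$$
By Montel's theorem, $\mathbf 1_{\mathcal E_n}\Omega_n$ is tight.

*Step 3: the limit.* Now fix the points $z$. The resolvent identity gives $Q[z',z]=n^{-1}U_1^\top XR(z')R(z)X^\top U_1$. By (4.4) and exchangeability,
$$E\big[Q[z',z]f'(Z)\big]=E\big[r_{z'}r_z\,y_{z'}y_z^\top f'(Z)\big]=\underline m_n(z)\underline m_n(z')\,E\big[a_{z'}^\top a_zf'(Z_1)\big]+o(1).$$
For the last equality, first replace $ry$ by $\underline m_ny$, using Lemma 4.4. Then replace $f'(Z)$ by $f'(Z_1)$, at a cost $Cn^{-1/2}E[|\zeta|\|y_z\|\|y_{z'}\|]=O(L/\sqrt n)$. Finally integrate over $\mathbf x$.

By (4.11), and Cauchy's formula when $z=z'$, we have $Q[z',z]\to\underline m[z,z']I$ in $L^1$. So (4.10) becomes
$$E[Zf(Z)]=v\,Ef'(Z)+o(1),$$
where $v$ is the variance prescribed by (4.3).

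Take $f(u)=e^{itu}$. The characteristic function $\phi_n$ of $Z$ satisfies $\phi_n'(t)=-vt\phi_n(t)+o(1)$, uniformly for bounded $t$. Integrating $(e^{vt^2/2}\phi_n)'$ gives $\phi_n(t)\to e^{-vt^2/2}$.

This identifies every weak limit at nonreal points. Almost sure limits of Gaussian vectors are Gaussian, with the limiting covariance, so the identification extends to all of $\mathcal D$. ∎

*Proof of Theorem 2.1.* We return to the original matrix $X$ and work on the event of Lemma 4.1. Put $Y=n^{-1/2}U_1^\top X$, so that $Q=YRY^\top$. The nonzero eigenvalues of $B$ are those of $\underline B=B_0+Y^\top D_1^2Y$.

*Step 1: location of the eigenvalues.* For real $\lambda\in\mathcal D$, count the positive eigenvalues of
$$\begin{pmatrix}B_0-\lambda&Y^\top\\Y&-D_1^{-2}\end{pmatrix}$$
using each of its two Schur complements. This gives
$$\#\{i:l_i>\lambda\}=N_0+\#\{\text{negative eigenvalues of }D_1^{-2}+Q(\lambda)\}.$$
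Here $Q(\lambda)\xrightarrow{P}\underline m(\lambda)I$, and $\underline m$ increases strictly through $-1/\alpha$ at $\psi_k$. Also $|d_j^{-2}-1/\alpha|>d/\alpha$ for $j\ne k$. For small $\varepsilon>0$, with probability tending to one, the count is therefore $j_k$ at $\psi_k+\varepsilon$ and $j_k+m_k$ at $\psi_k-\varepsilon$. Hence $l_i\xrightarrow{P}\psi_k$ for $i\in\mathcal J_k$.

*Step 2: exact formulas.* For $i\in\mathcal J_k$, the vectors $h_i=X^\top T^\top f_i/\sqrt{nl_i}$ are orthonormal eigenvectors of $\underline B$. Put
$$q_i=D_1^2Yh_i=\sqrt{l_i}\,D_1V_1^\top f_i .$$
The eigenvalue equation reads $h_i=-R(l_i)Y^\top q_i$. Consequently
$$(D_1^{-2}+Q(l_i))q_i=0,\qquad q_i^\top Q[l_i,l_{i'}]\,q_{i'}=\delta_{ii'}.\tag{4.12}$$
Let $u_i=q_i/\|q_i\|$, and let $u_{ik}$ be its $k$th block. The $k$th block of $q_i$ is $\sqrt{\alpha l_i}\,\xi_{i1k}$, so
$$\|\xi_{i1k}\|^{-2}=\frac{\alpha\,l_i\,u_i^\top Q'(l_i)u_i}{\|u_{ik}\|^2},\qquad\text{while}\qquad\nu_n^{-1}=\alpha\,\psi_{nk}\,\underline m_n'(\psi_{nk}).\tag{4.13}$$

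*Step 3: expansion.* The first equation in (4.12) is
$$(D_1^{-2}+\underline m_n(l_i))u_i=-n^{-1/2}\Omega_n(l_i)u_i .$$
Its rows outside the $k$th block show that those coordinates of $u_i$ are $O_P(n^{-1/2})$. Thus $\|u_{ik}\|^2=1-O_P(1/n)$.

Put $\gamma_i=\sqrt n(l_i-\psi_{nk})$. Since $1/\alpha=-\underline m_n(\psi_{nk})$, the remaining rows show that $\gamma_i=O_P(1)$ and
$$\Omega_n(\psi_k)_{kk}\,u_{ik}=-\underline m_2\gamma_i\,u_{ik}+o_P(1),\tag{4.14}$$
where $kk$ denotes the $k$th diagonal block. Expanding (4.13) and then using (4.14),
$$\begin{aligned}\sqrt n\big(\|\xi_{i1k}\|^{-2}-\nu_n^{-1}\big)&=\alpha\big\{(\underline m_2+2\psi_k\underline m_3)\gamma_i+\psi_k\,u_{ik}^\top\Omega_n'(\psi_k)_{kk}u_{ik}\big\}+o_P(1)\\&=\alpha\,u_{ik}^\top\big\{\psi_k\Omega_n'(\psi_k)+(1-2\beta)\Omega_n(\psi_k)\big\}_{kk}u_{ik}+o_P(1).\end{aligned}\tag{4.15}$$

By Lemma 4.2 and differentiation of (4.3), the $k$th blocks of $\Omega_n(\psi_k)$ and $\Omega_n'(\psi_k)$ converge jointly to $\mathcal W(g)$ and $\mathcal W(g^2)$. Since $\varphi=\psi_kg^2+(1-2\beta)g$, the matrix in the last line of (4.15) converges to $\mathcal W(\varphi)$.

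As $Q[l_i,l_{i'}]\xrightarrow{P}\underline m_2I$, the second equation in (4.12) makes the $u_{ik}$ asymptotically orthonormal. By (4.14), every joint weak limit of them is an orthonormal eigenbasis $(w_s)$ of $\mathcal W(g)$, in increasing order of eigenvalue. Taking reciprocals in (4.15) gives the limit in (b).

It remains to see that this limit does not depend on the choice of eigenbasis. If $H=\delta_0$, then $\mathcal W(\varphi)=0$. Otherwise
$$\underline m_1^2/\underline m_2=\psi'(\alpha)=1-c\int\frac{t^2}{(\alpha-t)^2}\,dH(t)<1,$$
where the first equality comes from differentiating $\underline m(\psi(a))=-1/a$. For real $S$ we have $\kappa(S,S)\ge-2\operatorname{tr}S^2$, so
$$\operatorname{Var}\operatorname{tr}(S\mathcal W(g))\ge2(\underline m_2-\underline m_1^2)\operatorname{tr}S^2 .$$
Thus $\mathcal W(g)$ has a density, and its spectrum is almost surely simple. This proves (b).

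Averaging over $s$ gives $-\alpha\nu^2\operatorname{tr}\mathcal W(\varphi)/m_k$. Since $\int\lambda g^3\,d\underline F=\beta\underline m_2$,
$$\int\varphi^2\,d\underline F=\sigma_k-4\beta^2\underline m_2+4\beta^2\underline m_2=\sigma_k,\qquad\int\varphi\,d\underline F=\tilde\rho_k .$$
Formula (2.3) now gives (a). ∎

### 4.3. Proof of Corollary 2.4

Every subsequence has a further subsequence on which $\kappa_n$ converges. Theorem 2.1(b) therefore shows that $\sqrt n(\|\xi_{i1k}\|^2-\nu_n)$ is tight. Since $\nu_n\to\nu$, the corollary follows. ∎

## 5. Conclusion

Under the hypotheses of [13], the fluctuations of the spiked eigenvectors follow from the identity (4.10) and first-order information on the spectrum. The Gaussian law stated there becomes correct after averaging over $\mathcal J_k$ and replacing $\rho_k$ and $\kappa_{x,k}$ by $\tilde\rho_k$ and $\tilde\kappa_k$. Individual eigenvectors of a repeated spike follow the law in Theorem 2.1(b), which need not be Gaussian.
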